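# Distributed constrained optimal consensus without coercivity: the critical gain is $t^{-1/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous-time protocol that combines local averaging, local projection and a local subgradient is known to reach constrained optimal consensus for every diminishing and persistent gain, provided that the costs are coercive. We determine what remains true when the costs are only finite and convex and a minimizer exists. Optimal consensus then means that the agents agree asymptotically and approach every near-optimal set. Over undirected, uniformly jointly connected networks with bounded weights, it is reached for every persistent gain that is $O(t^{-1/4})$. For every nonincreasing diminishing gain that is not $O(t^{-1/4})$, it fails on a problem with two agents in $\mathbb R^4$ and a fixed link. On that problem, lowering the gain on suitable intervals even makes the disagreement unbounded. For power-law gains and costs of polynomial growth of order $\nu>1$, the critical exponent is $(\nu-1)/(4\nu-2)$.

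**Keywords:** Multi-agent systems; Optimal consensus; Set constraint; Coercivity; Diminishing gain

## 1. Introduction

In distributed optimal consensus, a network of agents seeks a common state that minimizes the sum of their private costs. The standard approach adds a subgradient term to a consensus protocol (Nedić & Ozdaglar, 2009). Nedić, Ozdaglar, and Parrilo (2010) included set constraints and proved convergence for bounded subgradients and square-summable step sizes.

Both hypotheses have since been relaxed. Wang and Ren (2016) removed square summability in discrete time, assuming bounded subgradients and a bounded optimal set. Subgradients of linear growth have been treated for stochastic methods (Wu, Yin, & Dai, 2026). In continuous time, Qiu, Liu, and Xie (2016) removed both hypotheses at once, at the price of assuming coercive costs.

On a fixed graph, their protocol is a gradient flow for hierarchical minimization; see Cabot (2005), Attouch and Czarnecki (2010), and Boţ, Chenchene, Csetnek, and Hulett (2025). The convergence theorem of Attouch and Czarnecki allows an unbounded optimal set, but its integrability condition amounts here to a square-integrable gain. To our knowledge, no result decides whether optimal consensus is reached when coercivity, bounded subgradients and square integrability are all absent.

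In this paper we show that the answer depends on the gain, and we locate the threshold. Heuristically, a disagreement of order $\alpha$ can carry the agents a distance $R\approx\alpha\sqrt t$ along the optimal set. At distance $R$, a perturbation of size $\alpha$ can move the boundary of a sublevel set by almost $\alpha R$. The decisive quantity is therefore $\alpha^2\sqrt t$.

The contributions are the following.

1. For persistent gains that are $O(t^{-1/4})$, monotone or not, coercivity can be replaced by the existence of a minimizer. The agents then approach every near-optimal set. This covers the gains $t^{-p}$ with $1/4\le p\le1/2$, which are not square-integrable.
2. For nonincreasing gains the condition is also necessary. Beyond the threshold, a non-monotone gain can destroy agreement itself. Thus coercivity cannot simply be deleted from the result of Qiu et al. (2016), even if only consensus is wanted.
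3. For power-law gains and costs of polynomial growth, we find the critical exponent. It rises from $0$ to $1/4$ with the order of growth and equals $1/6$ for quadratic growth.

Two ideas in the convergence proof come from elsewhere. Contracting towards an interior point is the device behind the error bound of Robinson (1975). Beretta, Cesari, Colomboni, and Paudice (2026) bounded the last iterate of the Lipschitz subgradient method by combining last visits to successive levels with finite dimensionality. Lemma 1 below serves a version of that argument which tolerates errors.

Section 2 contains preliminaries, and Section 3 states the problem and the results. Section 4 gives the convergence analysis, Section 5 the counterexamples, and Section 6 concluding remarks.

We write $|\cdot|$ for the Euclidean norm, $|x|_C$ for the distance from $x$ to $C$, and $[s]_+=\max\{s,0\}$. The vector of $n$ ones is $\mathbf 1_n$, and $\otimes$ is the Kronecker product. The letter $c$ denotes positive constants that do not depend on time and may change from line to line.

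## 2. Preliminaries

### 2.1. Communication graphs

The network has nodes $1,\dots,n$ and measurable weights $a_{ij}(t)=a_{ji}(t)\ge0$.

**Assumption 1.** The weights are bounded. There are $T,\underline a>0$ such that, for every $t\ge0$, the pairs $(i,j)$ with $\int_t^{t+T}a_{ij}\ge\underline a$ form a connected graph.

This includes uniformly jointly connected switching graphs with a dwell time and with nonzero weights in a compact subset of $(0,\infty)$.

### 2.2. Convexity and a geometric lemma

The projection $P_C$ onto a closed convex set $C$ satisfies $\langle x-P_C(x),x-y\rangle\ge|x|_C^2$ for $y\in C$. The map $x\mapsto x-P_C(x)$ is monotone, as is the subdifferential of a convex function. If $F$ is finite and convex and $x(t)$ is locally Lipschitz, then for almost every $t$ we have $\frac{d}{dt}F(x)=\langle g,\dot x\rangle$ for all $g\in\partial F(x)$ (Brézis, 1973, Lemma 3.3).

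**Lemma 1.** *For every $N$ there is an integer $r$ with the following property. Let $\delta\ge0$, and let $y_0,\dots,y_{r+1},z_0,\dots,z_r\in\mathbb R^N$ satisfy*
$$|y_j-z_j|\le\delta\quad(j\le r),\qquad |y_k-z_j|\le|y_l-z_j|\quad(j<l<k\le r+1).$$
*Then $\min_j|y_{r+1}-z_j|\le8\delta$.*

**Proof.** Cover the unit sphere by finitely many sets of diameter at most $1/8$, and let $r$ be twice their number. Translate so that $y_{r+1}=0$, and suppose that $|z_j|>8\delta$ for all $j$. There are indices $j<l<k$ such that the directions of $z_j,z_l,z_k$ lie in one of the sets. Any two of these points satisfy
$$|z-z'|\le\big||z|-|z'|\big|+\tfrac18\min\{|z|,|z'|\}.$$
Hence
$$|z_j|\le|y_l-z_j|\le|z_l-z_j|+\delta\le\big||z_l|-|z_j|\big|+\tfrac14\min\{|z_j|,|z_l|\}.$$
This is impossible if $|z_l|\le|z_j|$, so it gives $|z_l|\ge\frac74|z_j|$. Likewise $|z_k|\ge\frac74|z_l|$. On the other hand,
$$|z_k|-|z_j|\le|z_k-z_j|\le|z_l-z_j|+2\delta\le|z_l|-|z_j|+\tfrac38|z_j|.$$
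Thus $|z_k|\le\frac{11}8|z_l|$, a contradiction. □

## 3. Problem formulation and main results

Agent $i$ has a state $x_i\in\mathbb R^m$ and a cost $f_i$. The goal is to minimize $f=\sum_if_i$ over a common set $X$.

**Assumption 2.** Each $f_i:\mathbb R^m\to\mathbb R$ is convex, $X$ is closed and convex, and $f$ attains its minimum $f^*$ over $X$.

We consider the three-term protocol of Qiu et al. (2016),
$$\dot x_i\in\sum_ja_{ij}(t)(x_j-x_i)+P_X(x_i)-x_i-\alpha(t)\,\partial f_i(x_i).\tag{1}$$
A gain $\alpha\ge0$ is *admissible* if it is bounded and measurable, $\alpha(t)\to0$, and $\int_0^\infty\alpha=\infty$. Local solutions of (1) exist (Filippov, 1988). By monotonicity they are global, and the distance between two solutions is nonincreasing.

For $\varepsilon\ge0$ put
$$X_\varepsilon=\{y\in X:f(y)\le f^*+\varepsilon\},\qquad e_\varepsilon(t)=\min_{y\in X_\varepsilon}\Big(\sum_i|x_i(t)-y|^2\Big)^{1/2}.$$

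**Definition 1.** *Optimal consensus* is reached if, for every initial state and every $\varepsilon>0$, $e_\varepsilon(t)\to0$.

Equivalently, there are points $y(t)\in X$ with $f(y(t))\to f^*$ and $x_i(t)-y(t)\to0$ for all $i$. If $X_0$ is bounded, as it is for coercive costs, this is equivalent to the usual requirement $e_0(t)\to0$. Remark 2 shows that $\varepsilon=0$ is too much to ask in general.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\alpha$ be admissible with $\alpha(t)=O(t^{-p})$, where $0<p\le1/4$. Then every solution of (1) satisfies*
$$e_\varepsilon(t)=o(t^{1/2-2p})\qquad\text{for every }\varepsilon>0.$$
*In particular, optimal consensus is reached if $\alpha(t)=O(t^{-1/4})$.*

**Theorem 2.** *Let $\beta$ be a nonincreasing admissible gain with $\limsup_{t\to\infty}t^{1/4}\beta(t)=\infty$. Take $n=2$, $X=\mathbb R^4$ and $a_{12}\equiv1/2$. There are costs satisfying Assumption 2 with the following properties.*

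*(a) For $\alpha=\beta$, every solution has $\limsup_{t\to\infty}e_\varepsilon(t)=\infty$ for every $\varepsilon\geq0$.*

*(b) For some admissible gain with $0<\alpha\le\beta$, every solution has $\limsup_{t\to\infty}|x_1(t)-x_2(t)|=\infty$.*

*Moreover, let $\beta=c(1+t)^{-p}$ with $0<p<1/4$, and let a positive function $\omega(t)=o(t^{1/2-2p})$ be given. Then the costs can be chosen so that both upper limits remain infinite after division by $\omega(t)$.*

Thus the bound in Theorem 1 cannot be improved for $p<1/4$. The two theorems also give an exact characterization.

**Corollary 1.** *A nonincreasing admissible gain yields optimal consensus for all networks and problems satisfying Assumptions 1 and 2 if and only if it is $O(t^{-1/4})$.*

Restricting the growth of the costs lowers the threshold.

**Theorem 3.** *Let $\alpha=c(1+t)^{-p}$ with $0<p\le1$. Let $\nu>1$ and $p_\nu=(\nu-1)/(4\nu-2)$.*

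*(a) If $p>p_\nu$, optimal consensus is reached whenever Assumptions 1 and 2 hold and $f_i(y)=O(|y|^\nu)$ as $|y|\to\infty$ for all $i$.*

*(b) If $p<p_\nu$, the conclusion of Theorem 2(a) holds for some costs with this growth.*

## 4. Convergence analysis

### 4.1. Basic estimates

After a translation and the addition of constants, $0\in X_0$ and $f_i(0)=0$. For $x=(x_1,\dots,x_n)$ define
$$\mathcal C=\{\mathbf 1_n\otimes y:y\in X\},\quad d(x)=|x|_{\mathcal C},\quad F(x)=\sum_if_i(x_i),\quad\Gamma(\rho)=\max_{|w|\le\rho}F(w).$$
By optimality, some $g^*\in\partial F(0)$ satisfies $\langle g^*,z\rangle\ge0$ on $\mathcal C$. With $\zeta=|g^*|$, this gives
$$F(x)\ge\langle g^*,x-P_{\mathcal C}(x)\rangle\ge-\zeta d(x).\tag{2}$$

Write (1) as $\dot x=-u-\alpha g$, where $g\in\partial F(x)$ and $u_i=\sum_ja_{ij}(x_i-x_j)+x_i-P_X(x_i)$. Put
$$Q=\sum_{i<j}a_{ij}|x_i-x_j|^2+\sum_i|x_i|_X^2.$$
The weights are symmetric and bounded, so
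$$\langle u,x-z\rangle\ge Q\quad(z\in\mathcal C),\qquad|u|^2\le cQ,\qquad Q\le c\,d(x)^2.\tag{3}$$

**Lemma 2.** *For an interval $I$ of length $T$, let $U=(\int_IQ)^{1/2}$ and $J=\int_I\alpha|g|$. There are constants $c,K$, independent of $I$, such that*
$$\max_Id(x)\le c\Big(U+\int_I|\dot x|\Big)\le K(U+J).$$

**Proof.** Each edge in Assumption 1 has $\min_I|x_i-x_j|^2\le U^2/\underline a$. Also $\min_I|x_1|_X^2\le U^2/T$. These distances vary over $I$ by at most $2\int_I|\dot x|$. Summing along paths and using $d(x)\le\sum_i(|x_i-x_1|+|x_1|_X)$ gives the first inequality. The second follows from $|\dot x|\le c\sqrt Q+\alpha|g|$. □

### 4.2. Safe points

Let $H=T(1+\zeta)K$, and fix a scale $a\in(0,1]$. Call $z\in\mathcal C$ *$\mu$-safe* if
$$F(z+w)\le(\mu-1)a\qquad\text{whenever }|w|\le2Ha.$$
This margin around $z$ will take the place of a bound on the subgradients. By convexity, the origin is $\lambda_0$-safe at every scale, where $\lambda_0=\max\{KH,\,1+\Gamma(2H)\}$.

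Let $I_k=[kT,(k+1)T]$, and define its *level* by
$$\ell_k=\min_{t\in I_k}\max\{d(x(t)),F(x(t))\}.$$

**Lemma 3.** *Suppose that $\alpha\le a$ on $I_k$ and that $z$ is $\mu$-safe, with $\mu\ge\lambda_0$. Let $\Delta$ be the increment of $\frac12|x-z|^2$ across $I_k$. Then:*

*(i) $\Delta\le(H^2+T\mu)a^2$;*

*(ii) if $\ell_k>\mu a$, then $\Delta\le-a\int_{I_k}\alpha$;*

*(iii) $|x(t)-z|\le|x(s)-z|+(1+T\mu+T\zeta)a$ for $s\le t$ in $I_k$.*

**Proof.** Apply the subgradient inequality at $z+2Ha\,g/|g|$, or at $z$ if $g=0$. Together with (3), it gives
$$\frac d{dt}\tfrac12|x-z|^2\le-Q-2Ha\,\alpha|g|-a\alpha+\alpha(\mu a-F(x)).\tag{4}$$
Let $\bar d=\max_{I_k}d(x)$. By Lemma 2,
$$-U^2-2HaJ\le H^2a^2-2Ha(U+J)\le H^2a^2-2T(1+\zeta)a\bar d.$$
Integrating (4) and using (2), we obtain
$$\Delta+a\int_{I_k}\alpha\le(H^2+T\mu)a^2-T(2+\zeta)a\bar d.\tag{5}$$
This proves (i).

For (ii), suppose first that $\bar d>\mu a$. The right side of (5) is then nonpositive, because $T(1+\zeta)\mu\ge H^2$. Otherwise $F(x)>\mu a$ throughout $I_k$, and (4) gives the claim directly.

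Finally, $F(x)\ge-\zeta|x-z|$ by (2). So (4) gives $\frac d{dt}|x-z|\le(\mu+\zeta)a$ whenever $|x-z|\ge a$, which proves (iii). □

Safe points are obtained by contraction. Suppose that $\max\{d(x),F(x)\}\le\lambda a$ and $0<\theta\le1$. Then $z=(1-\theta)P_{\mathcal C}(x)$ lies in $\mathcal C$, and for every $w$,
$$|x-z|\le\lambda a+\theta|x|,\qquad F(z+w)\le\lambda a+\theta\,\Gamma\Big(\frac{\lambda a+|w|}\theta\Big).\tag{6}$$
The second inequality holds by convexity, since $z+w=(1-\theta)x+\theta w'$ with $|w'|\le(\lambda a+|w|)/\theta$.

**Lemma 4.** *For each $\sigma\in(0,1]$ there is a constant $C_\sigma\geq\lambda_0$, independent of $a,R,k,k'$, with the following property. Suppose that $k<k'$, that $\ell_k\le\lambda_0a$, and that $\alpha\le a$ and $|x|\le R$ on $[kT,k'T]$. Then some $C_\sigma$-safe point $z$ satisfies*
$$|x(k'T)-z|\le8\sigma aR+C_\sigma a.$$

**Proof.** Take $r$ from Lemma 1 with $N=nm$, and define
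$$\lambda_{j+1}=1+\lambda_j+\sigma\,\Gamma\big((\lambda_j+2H)/\sigma\big).$$
For $0\le j\le r$, let $k_j$ be the largest index in $[k,k')$ with $\ell_{k_j}\le\lambda_ja$. These indices exist and are nondecreasing in $j$. Put $y_j=x((k_j+1)T)$ and $y_{r+1}=x(k'T)$.

Apply (6) with $\theta=\sigma a$ at a time attaining $\ell_{k_j}$. This produces a $\lambda_{j+1}$-safe point $z_j$. By Lemma 3(iii),
$$|y_j-z_j|\le\delta:=\sigma aR+(\lambda_r+1+T\lambda_{r+1}+T\zeta)a.$$
For $j<r$, every interval $I_l$ with $k_{j+1}<l<k'$ has level above $\lambda_{j+1}a$. By Lemma 3(ii), $|y_l-z_j|$ is therefore nonincreasing in $l\ge j+1$. Lemma 1 gives $|x(k'T)-z_j|\le8\delta$ for some $j$. □

### 4.3. Proof of Theorem 1

Choose $\beta_k=c(1+k)^{-p}$ so that $\alpha\le\beta_k$ on $[kT,\infty)$. We consider only indices large enough that $\beta_k\le1$. Parts (i) and (iii) of Lemma 3, with $z=0$ and $a=\beta_k$ on $I_k$, give
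$$|x(t)|=O(t^{1/2-p}).\tag{7}$$

*Case 1: $\ell_k\le\lambda_0\beta_k$ for infinitely many $k$.* Given a large $k'$, let $k<k'$ be the last such index, and put $a=\beta_k$. Apply Lemma 3(ii) with $z=0$ on each intervening interval $I_l$, at its own scale $\beta_l$. It shows that $|x(lT)|$ is nonincreasing for $k<l\le k'$.

By (7) and Lemma 3(iii), we may take $R=ck^{1/2-p}$ in Lemma 4. Since $p\le1/4$,
$$aR\le ck^{1/2-2p}\le c(k')^{1/2-2p}.$$
As $k'\to\infty$, also $k\to\infty$ and $a\to0$. The point $z$ of Lemma 4 then eventually has $F(z)\le C_\sigma a\le\varepsilon$. Using Lemma 3(iii) for $t\in I_{k'}$, we get
$$\limsup_{t\to\infty}t^{2p-1/2}e_\varepsilon(t)\le c\sigma,$$
with $c$ independent of $\sigma$. Let $\sigma\to0$.

*Case 2: $\ell_k>\lambda_0\beta_k$ for all large $k$.* By Lemma 3(ii) and (iii), $R=\sup_t|x(t)|$ is finite. Fix $a\in(0,1]$ with $C_1a\le\varepsilon$. Eventually $\alpha\le a$. Moreover, $\ell_k\le\lambda_0a$ for arbitrarily large $k$, since otherwise Lemma 3(ii) and $\int\alpha=\infty$ would make $|x|^2$ negative. Lemma 4 with $\sigma=1$ and Lemma 3(iii) give $\limsup e_\varepsilon\le(8R+c)a$, with $c$ independent of $a$. Let $a\to0$. □

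### 4.4. Proof of Theorem 3(a)

By Theorem 1 we may assume that $p<1/4$. We first show that the level remains of order $\alpha$.

**Lemma 5.** *Under Assumptions 1 and 2, if $\alpha=c(1+t)^{-p}$ with $0<p<1/4$, then $\max\{d(x(t)),F(x(t))\}\le\lambda\alpha(t)$ for some constant $\lambda$.*

**Proof.** Let $G=F+\zeta d$, which is nonnegative by (2). Put
$$\mathcal E(x,a)=d(x)^2+aG(x)+a^2,\qquad E(t)=\mathcal E(x(t),\alpha(t)).$$
The chain rule gives $\alpha\frac d{dt}F(x)=-|\dot x|^2-\langle u,\dot x\rangle$. Since $\dot\alpha\le0$ and $d$ is 1-Lipschitz,
$$\frac d{dt}\big(\alpha G(x)\big)\le-\tfrac12|\dot x|^2+c(Q+\alpha^2).\tag{8}$$
With (3), this yields $\dot E\le cE$. Integrating (8) over $[t,t+T]$ bounds $\int|\dot x|^2$, so Lemma 2 gives
$$E(t)\le c\Big(\int_t^{t+T}Q+\alpha(t)G(x(t))+\alpha(t)^2\Big).$$

Let $x^k,\alpha_k,E_k$ denote values at time $2kT$, and let $W_k=[2kT,2(k+1)T]$. Integrate the last inequality over the first half of $W_k$ and use $\dot E\le cE$. Then
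$$E_{k+1}+\int_{W_k}E\le c\int_{W_k}\big(Q+\alpha G(x)+\alpha^2\big).\tag{9}$$
For any $z\in\mathbb R^{nm}$, (3) gives $\langle u,x-z\rangle\ge Q-|u|d(z)$. Hence
$$\frac d{dt}\tfrac12|x-z|^2\le-\tfrac12Q-\alpha G(x)+\zeta\alpha d(x)+c\,\mathcal E(z,\alpha).$$
Integrate over $W_k$, apply (9), and absorb $\zeta\alpha d(x)$ by Young's inequality. For constants $c'>0$ and $\chi\ge1$,
$$|x^{k+1}-z|^2-|x^k-z|^2\le c'\big(\chi\,\mathcal E(z,\alpha_k)-E_{k+1}\big).\tag{10}$$

Fix $k$. Summing (10) with $z=0$ shows that $E_*:=\min_{1\le l\le k}E_l$ is at most $ck^{-2p}$. For $0\le j\le r$, let $k_j$ be the last index not exceeding $k$ with $E_{k_j}\le\chi^jE_*$. For $k_{j+1}\le l<k$,
$$E_{l+1}>\chi E_{k_j}\ge\chi\,\mathcal E(x^{k_j},\alpha_l).$$
So by (10) the distance to $x^{k_j}$ does not increase at these steps.

Apply Lemma 1 with $y_j=z_j=x^{k_j}$, $y_{r+1}=x^k$ and $\delta=0$. It gives $x^k=x^{k_j}$ for some $j$. Since $\mathcal E$ increases with $a$, we obtain $E_k\le E_{k_j}\le\chi^rE_*$. Together with $\dot E\le cE$, this shows that $E=O(\alpha^2)$, which proves the lemma. □

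For large $t$, apply (6) with
$$a=\alpha(t),\qquad w=0,\qquad\rho=(\eta/a)^{1/(\nu-1)},\qquad\theta=\lambda a/\rho,$$
where $\eta>0$ is a constant. Since $\Gamma(\rho)\le c\rho^\nu$ for $\rho\ge1$, we get $F(z)\le\lambda a+c\lambda\eta$. If $\eta$ is small, this is eventually at most $\varepsilon$. By (6) and (7),
$$e_\varepsilon(t)=O\big(t^{-p}+t^{1/2-2p-p/(\nu-1)}\big).$$
The last exponent is negative exactly when $p>p_\nu$. □

## 5. Counterexamples

### 5.1. Construction of the costs

Write $w=(q,v)\in\mathbb R^3\times\mathbb R$. For a convex function $\varphi$, take $f_1(q,v)=\varphi(q,v)$ and $f_2(q,v)=\varphi(q,-v)$. If
$$\dot w\in-(0,v)-\alpha\,\partial\varphi(w),\qquad w(0)=0,\tag{11}$$
then $x_1=(q,v)$ and $x_2=(q,-v)$ solve (1). Every other solution stays within a bounded distance of this one, so it suffices to study (11).

We compare $w$ with explicit reference paths $\hat w=(\hat q,\hat v)$. Given a selection $\hat g\in\partial\varphi(\hat w)$, the *defect* of a path is
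$$\int|\dot{\hat w}+(0,\hat v)+\alpha\hat g|\,dt$$
plus the sizes of its jumps. By monotonicity, $|w-\hat w|$ increases by at most the defect.

For $k\ge1$ put
$$h_k=4^{-k},\qquad\eta_k=2^{-k-1},\qquad b_k=(1,h_k,0),\qquad n_k^\pm=(-h_k/2,\,1,\,\pm2).$$
Then $|b_k|^2\le2$, $5\le|n_k^\pm|^2\le6$, and
$$-3\le\langle n_k^+,n_k^-\rangle\le-2,\qquad\langle n_k^\pm,b_k\rangle=h_k/2,\qquad\langle n_j^\pm,b_k\rangle\le-h_k\quad(j<k).\tag{12}$$

Stage $k$ is specified by two times $s_k<t_k$ and a radius $\rho_k$. From these define
$$a_k=\beta(t_k),\qquad D_k=\frac{h_k\sqrt{\eta_k}}{240}\cdot\frac{a_k^2\sqrt{t_k}}{\rho_k},\qquad\gamma_k=\frac{a_k}{4D_k},$$
$$\Lambda_k=\frac{5\rho_k}{\gamma_k},\qquad R_k=\frac{2\Lambda_k}{h_k},\qquad\kappa_k=\frac{R_k}{\eta_k\int_{s_k}^{t_k}\beta}.$$
Starting from $t_0=a_0=1$ and $R_0=0$, choose $s_k$, then $\rho_k$, then $t_k$, so that
$$\begin{gathered}s_k>3t_{k-1},\qquad\beta(s_k)\le a_{k-1}/8,\qquad\rho_k\ge\max\{k,3R_{k-1}\},\\ t_k\ge2s_k,\qquad D_k\ge100\,k\,s_k.\end{gathered}\tag{13}$$
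The last condition can be met because $\beta(t)^2\sqrt t$ is unbounded. Note that $R_k\ge\Lambda_k\ge\max\{D_k,\rho_k\}$. Since $R_k=a_k\sqrt{\eta_kt_k}/6$ and $\int_{s_k}^{t_k}\beta\ge a_kt_k/2$,
$$\kappa_kR_k\le a_k/16.\tag{14}$$

Define the affine functions
$$\begin{aligned}\pi_k(w)&=v-a_k/8-\kappa_k\langle b_k,q\rangle,\\ A_k(w)&=\gamma_k\big(\langle n_k^-,q\rangle-\Lambda_k+D_k\big)-v,\\ B_k(w)&=\langle n_k^+,q\rangle-\Lambda_k-v.\end{aligned}$$
With constants $M_k\ge k/a_k$ and $M_k'\ge0$ to be fixed in Section 5.3, put
$$\varphi=\varphi_0+\sum_k\big(M_k[A_k]_++M_k'[B_k]_+\big),\qquad\varphi_0=-v+\sum_k\eta_k[\pi_k]_+.\tag{15}$$
The term $-v$ separates the agents, and $\pi_k$ converts their separation into motion along $b_k$. The terms $A_k$ and $B_k$ act as walls.

The function $\varphi_0$ is 2-Lipschitz. Both $A_k$ and $B_k$ are nonpositive for $|w|\le\rho_k$, so the sum of the walls is locally finite. Hence $\varphi$ is finite and convex. Also $f=f_1+f_2\ge0=f(0)$, so Assumption 2 holds.

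We have $(0,-1)\in\partial\varphi(0)$. Comparison with the constant path $0$ therefore shows that, for every gain $\alpha\le\beta$,
$$|w(s_k)|\le\beta(0)s_k=o(D_k).\tag{16}$$

The reference path of stage $k$ will have $0\le\hat v\le D_k$. Its component $\hat q$ will lie on the segment $[0,R_kb_k]$ or within $D_k/3$ of $R_kb_k$. On such a path,
$$A_j\le0\quad\text{and}\quad B_j\le0\qquad\text{for all }j\ne k.\tag{17}$$
For $j>k$ this holds because $|\hat w|\le3R_k\le\rho_j$. For $j<k$ it holds because (12) and $h_kR_k\ge D_k$ give $\langle n_j^\pm,\hat q\rangle\le0$. We choose the zero subgradient for all these terms.

### 5.2. Loss of optimality

**Proof of Theorem 2(a).** On $[s_k,t_k]$, with gain $\beta$, define
$$\hat q(t)=\eta_k\kappa_kb_k\int_{s_k}^t\beta,\qquad\dot{\hat v}=-\hat v+(1-2^{-k})\beta,\qquad\hat v(s_k)=\beta(s_k).$$
Then $\hat q$ runs from $0$ to $R_kb_k$, and $a_k/2\le\hat v\le a_{k-1}/8$.

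Since $\langle n_k^\pm,\hat q\rangle\le\Lambda_k$, both $A_k$ and $B_k$ are negative on this path. For $j<k$ we have $\pi_j\le0$. For $j\ge k$, (14) gives $\kappa_j\langle b_j,\hat q\rangle\le2\kappa_jR_j\le a_j/8$, so $\pi_j>0$. Consequently
$$\hat g=\Big(-\sum_{j\ge k}\eta_j\kappa_jb_j,\ -1+2^{-k}\Big)\in\partial\varphi(\hat w).$$
Only the terms with $j>k$ contribute to the defect. For these, $\kappa_j\le1/R_j\le1/t_k$, so the defect is at most $1$. By (16),
$$|w(t_k)-\hat w(t_k)|=o(D_k).\tag{18}$$

Whenever $|q-R_kb_k|\le D_k/6$, and whatever the value of $v$,
$$f(q,v)\ge M_k\big(A_k(q,v)+A_k(q,-v)\big)\ge M_k\gamma_kD_k\ge k/4.$$
For $k>4\varepsilon$ no such point lies in $X_\varepsilon$. Hence $e_\varepsilon(t_k)\ge D_k/6-o(D_k)\to\infty$. □

**Proof of Theorem 3(b).** Take $\beta=\alpha$, $M_k=k/a_k$, $M_k'=0$ and $\rho_k=(2^kM_k)^{1/(\nu-1)}$. For fixed $k$, as $t_k\to\infty$, we have $\rho_k\to\infty$, and $D_k$ grows like $t_k^{1/2-2p-p/(\nu-1)}$. This exponent is positive, so (13) can be met and the preceding proof applies. Since $A_k\le4|w|$ everywhere and $A_k\le0$ for $|w|\le\rho_k$,
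$$M_k[A_k]_+\le4\cdot2^{-k}|w|^\nu.$$
Thus $\varphi(w)=O(|w|^\nu)$. □

### 5.3. Loss of agreement

At time $t_k$ the two reference agents lie on opposite sides of a thin wedge on which $f$ is large. Lowering the gain lets the link press them against the wedge, and they slide along it into the region $B_k>0$. Restoring the gain then drives them apart.

**Proof of Theorem 2(b).** Put
$$\xi_k=\gamma_k^2|n_k^-|^2,\qquad S_k=(1+1/\xi_k)\ln2,$$
$$M_k'=\frac{D_k^2}{\beta(3t_k)},\qquad M_k=\max\{k/a_k,\ S_k(2+3M_k')\}.$$
The definition of $D_k$ gives $S_k\le1+16D_k^2/a_k^2\le t_k$.

Let $\alpha=1/M_k$ on $[t_k,t_k+S_k)$ for each $k$, and $\alpha=\beta$ elsewhere. Then $0<\alpha\le\beta$, since $M_k\ge M_k'\ge1/\beta(3t_k)$. The gain is admissible, because $\int_{s_k}^{t_k}\alpha\ge a_kt_k/2\to\infty$. It equals $\beta$ on $[s_k,t_k)$, so (18) still holds. We continue the reference path in two steps, omitting the index $k$ except in $t_k$.

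*Sliding.* At time $t_k$, let $\hat v$ jump to $a/4$. The jump has size at most $1$ and makes $A=0$. On $[t_k,t_k+S]$ set
$$\dot{\hat q}=-\mu\gamma n^-,\qquad\dot{\hat v}=-\hat v+\mu,\qquad\mu=\frac{\hat v}{1+\xi}\in[0,1].$$
Then $\dot A=-\mu\xi+\hat v-\mu=0$. Hence $\mu M\nabla A$ is a subgradient of $M[A]_+$, and
$$\dot{\hat w}=-(0,\hat v)-\alpha\mu M\nabla A.$$
The terms $\varphi_0$ and $M'[B]_+$ contribute a defect of at most $S(2+3M')/M\le1$.

During this interval $\hat v$ is halved, so at its end
$$\hat v=a/8,\qquad\hat q=Rb-\frac D{2|n^-|^2}\,n^-.$$
By (12), $B\ge D/6-1$ at that time.

*Separation.* The gain is now $\beta$ again. Follow
$$\dot{\hat w}=-\beta M'\nabla B=\beta M'(-n^+,1)$$
until $\hat v$ has increased by $D/50$. This takes time at most $1/D$, and so ends at a time $t_k'\le3t_k$.

Along this segment $B$ decreases by at most $7D/50$. It remains positive because $D\ge100$. Meanwhile $\dot A\le\beta M'(3\gamma-1)<0$, so $A\le0$. The integrand of the defect is therefore at most $\hat v+2\le D$, and the defect is at most $1$.

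In both steps,
$$|\hat q-Rb|\le\frac{D}{2\sqrt5}+\frac{3D}{50}\le\frac D3,$$
as required for (17). The two steps add at most $3$ to the defect. By (18),
$$|x_1(t_k')-x_2(t_k')|=2|v(t_k')|\ge D_k/25-o(D_k)\to\infty.$$

For the last assertion of Theorem 2, recall that $\rho_k$ is fixed before $t_k$. Thus $D_k$ is at least $t_k^{1/2-2p}$ times a positive factor independent of $t_k$. We can therefore also require $D_k\ge k\,\omega(t)$ for all $t\in[t_k,3t_k]$. □

**Remark 1.** System (11) is also protocol (1) for one agent with cost $\varphi$ and constraint set $X=\{v=0\}$, on which the origin is optimal. Hence the constraint violation can be unbounded as well, even when $X$ is a hyperplane.

**Remark 2.** For $\alpha=\beta=c(1+t)^{-p}$ with $0<p<1/2$, the error $e_0$ can be unbounded even for Lipschitz costs. In (15) take $M_k=\eta_k$, $M_k'=0$ and
$$\Lambda_k=D_k=h_ka_k\sqrt{\eta_kt_k}/12.$$
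Keep the formulas for $\gamma_k,R_k,\kappa_k$, and replace the condition on $\rho_k$ in (13) by $D_k\ge R_{k-1}$. These choices are possible because $\beta(t)\sqrt t\to\infty$, and (14) still holds.

On the path of Section 5.2, $A_j\le\gamma_jR_k-\hat v<0$ for $j>k$. The other sign conditions are unchanged, so (18) holds. Every minimizer of $f$ satisfies $\langle n_k^-,q\rangle\le0$. Hence $e_0(t_k)\ge D_k/3-o(D_k)$.

## 6. Conclusion

For finite convex costs with a constrained minimizer, a nonincreasing admissible gain guarantees optimal consensus, in the sense of Definition 1, exactly when it is $O(t^{-1/4})$. Below any nonincreasing admissible gain that violates this bound lies an admissible gain for which two permanently connected agents can separate without bound. Under polynomial growth of order $\nu$, the critical exponent for power-law gains is $(\nu-1)/(4\nu-2)$. We have not settled the borderline case $p=p_\nu$, nor the smallest dimension in which the failures occur.

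## References

Attouch, H., & Czarnecki, M.-O. (2010). Asymptotic behavior of coupled dynamical systems with multiscale aspects. *Journal of Differential Equations*, 248, 1315–1344.

Beretta, G., Cesari, T., Colomboni, R., & Paudice, A. (2026). A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980.

Boţ, R. I., Chenchene, E., Csetnek, E. R., & Hulett, D. A. (2025). Accelerating diagonal methods for bilevel optimization: Unified convergence via continuous-time dynamics. arXiv:2505.14389.

Brézis, H. (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland.

Cabot, A. (2005). Proximal point algorithm controlled by a slowly vanishing term: Applications to hierarchical minimization. *SIAM Journal on Optimization*, 15, 555–572.

Filippov, A. F. (1988). *Differential equations with discontinuous righthand sides*. Kluwer.

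Nedić, A., & Ozdaglar, A. (2009). Distributed subgradient methods for multi-agent optimization. *IEEE Transactions on Automatic Control*, 54, 48–61.

Nedić, A., Ozdaglar, A., & Parrilo, P. A. (2010). Constrained consensus and optimization in multi-agent networks. *IEEE Transactions on Automatic Control*, 55, 922–938.

Qiu, Z., Liu, S., & Xie, L. (2016). Distributed constrained optimal consensus of multi-agent systems. *Automatica*, 68, 209–215.

Robinson, S. M. (1975). An application of error bounds for convex programming in a linear space. *SIAM Journal on Control*, 13, 271–273.

Wang, P., & Ren, W. (2016). Distributed subgradient-based multi-agent optimization with more general step sizes. arXiv:1602.00048.

Wu, H., Yin, C., & Dai, Y. (2026). Full-space last-iterate convergence and residual taming for decentralized stochastic subgradient methods. arXiv:2612.01916.
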